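\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Average Convergence for Quadratic Grid Control with Bounded Accumulated-Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a control loop in which a central controller requests power setpoints by gradient descent, and electrical resources implement them inexactly. Bernstein, Bouman and Le~Boudec proved that the time average of the implemented setpoints approaches the optimum at an explicit $O(1/k)$ rate if every resource keeps its accumulated error bounded. Their theorem assumes a fixed positive definite quadratic objective, exact state estimation, an inactive projection and a sufficiently small constant step size.

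We give a short proof under the same assumptions. The running sum of the deviations from the optimum obeys a first-order contracting recursion with bounded input, and the rate follows by taking norms. No formula for the trajectory and no bound on individual setpoints is needed. The proof covers an interval of step sizes twice as long as the original one, and gives a constant that is never larger.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} study how a controller can steer an electrical grid to an optimal operating point when the resources do not do exactly what they are asked. A heater, for instance, cannot run at half power if its only states are on and off. In the \textsc{commelec} framework \cite{commelec}, the requests are computed by a \emph{grid agent}, and each \emph{resource agent} turns its request into a setpoint that its device can realize.

Bernstein, Bouman and Le~Boudec \cite{BBL} proposed that each resource agent should keep the sum of its past errors bounded. Their main theorem \cite[Theorem~1]{BBL} justifies this requirement. It concerns a grid agent that knows the state exactly and takes small constant gradient steps on a fixed positive definite quadratic, with no constraint becoming active. It states that the average implemented setpoint then converges to the minimizer, at an explicit rate. Their proof solves the closed-loop recursion, averages the solution, and estimates three terms, one of them by regrouping a double sum. The separate question of how to build such resource agents is treated in \cite{BBL,BBL2} and is not our subject.

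Our contribution is a shorter proof of this theorem, including its rate. The idea is as follows. The assumption is about a running sum, namely the accumulated error $e_k$. The conclusion is also about a running sum, namely the total deviation $s_k$ of the implemented setpoints from the minimizer $x^*$. These two sums are directly related by
\[
s_k=As_{k-1}+(x_1-x^*)+e_k,
\]
where $x_1$ is the first request and the matrix $A$ is a strict contraction. Hence $s_k$ is bounded whenever $e_k$ is.

Averaging of iterates is a classical technique in stochastic approximation \cite{PJ}, where it has also been studied under sample-path conditions on the noise \cite{WCK}. The closest antecedent of our argument is the work of Flammarion and Bach \cite{FB}. They use the same variable $s_k$ to turn the convergence of an average into a stability problem, and analyze a second-order recursion for it. Our identity is that recursion summed once. It is also a rearrangement of the standard telescoping identity used, for example, in \cite{Mou,AJT}. What we add is the observation that the first-order form gives the whole theorem of \cite{BBL} with no auxiliary estimate.

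Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:conv} states and proves the theorem, and gives an example of equality. Section~\ref{sec:compare} compares the proof with the earlier arguments, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Vectors are columns. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and for the corresponding operator norm of a matrix. The spectral radius of a matrix $M$ is written $\rho(M)$; it equals $\|M\|$ when $M$ is symmetric.

There are $n$ resource agents. A setpoint for one of them is a pair in $\reals^2$, consisting of real and reactive power. At time $k\geq1$, we stack the $n$ requested setpoints into $x_k\in\reals^{2n}$ and the $n$ implemented setpoints into $y_k\in\reals^{2n}$. We put
\[
\bar y_k:=\frac1k\sum_{i=1}^k y_i .
\]

\subsection{Bounded Accumulated-Error}
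The \emph{accumulated error} is
\[
e_k:=\sum_{i=1}^k(y_i-x_i),\qquad e_0=0,
\]
and $e_{k,j}\in\reals^2$ is the block of $e_k$ that belongs to agent $j$.

\begin{definition}[\cite{BBL}]
Given a real number $c_j\geq0$, agent $j$ has \emph{$c_j$-bounded accumulated-error} if $\|e_{k,j}\|\leq c_j$ for all $k\geq1$.
\end{definition}

If this holds for every $j$, then adding the squared norms of the blocks gives
\begin{equation}\label{eq:err}
\|e_k\|\leq\|c\|,\qquad c:=(c_1,\ldots,c_n).
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Control Algorithm}
Starting from a first request $x_1$, the grid agent applies the rule
\begin{equation}\label{eq:law}
x_{k+1}=\operatorname{proj}_{\mathcal U}\bigl(\hat y_k-\alpha\nabla J_k(\hat y_k)\bigr).
\end{equation}
Here $\hat y_k$ is its estimate of $y_k$, $J_k$ is its objective, and $\alpha>0$ is the step size. The map $\operatorname{proj}_{\mathcal U}$ selects a nearest point of the set $\mathcal U$ of admissible requests.

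\subsection{The Restricted Scenario}
We work under the conditions of \cite[Hypothesis~1]{BBL}.

\begin{hypothesis}\label{hyp}
For every $k\geq1$:
\begin{enumerate}
\item[(i)] the estimate is exact, $\hat y_k=y_k$;
\item[(ii)] the point $y_k-\alpha\nabla J_k(y_k)$ already belongs to $\mathcal U$;
\item[(iii)] $J_k=J$ does not depend on $k$;
\item[(iv)] $J(x)=\frac12x^T\Gamma x+\gamma^Tx+a$, where $\Gamma\in\reals^{2n\times2n}$ is symmetric positive definite, $\gamma\in\reals^{2n}$ and $a\in\reals$.
\end{enumerate}
\end{hypothesis}

Thus $J$ has the unique minimizer $x^*:=-\Gamma^{-1}\gamma$, and $\nabla J(x)=\Gamma(x-x^*)$.

\begin{remark}
The factor $\frac12$ in (iv) is missing from the formula printed in \cite{BBL}. It is clearly intended: the theorem there gives the minimizer as $-\Gamma^{-1}\gamma$, and its proof uses the gradient $\Gamma x+\gamma$. For an objective written without this factor, replace $\Gamma$ by $2\Gamma$ throughout.
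\end{remark}

\subsection{Convergence Result}

\begin{thm}\label{thm:main}
Suppose that
\begin{itemize}
\item the grid agent follows \eqref{eq:law}, Hypothesis~\ref{hyp} holds, and $0<\alpha<2/\rho(\Gamma)$;
\item resource agent $j$ has $c_j$-bounded accumulated-error, for $j=1,\ldots,n$.
\end{itemize}
Then $r:=\rho(I-\alpha\Gamma)<1$ and, for every $k\geq1$,
\begin{align}
\|\bar y_k-x^*\|
&\leq\frac{1-r^k}{k(1-r)}\bigl(\|x_1-x^*\|+\|c\|\bigr)\label{eq:new}\\
&\leq\frac{1-r^k}{k(1-r)}\bigl(\|\psi\|+\|\Gamma^{-1}\|\|\gamma\|r^2+\|c\|\bigr),\label{eq:old}
\end{align}
where $\psi:=x_1+2\alpha\gamma-\alpha^2\Gamma\gamma$. In particular, $\bar y_k\to x^*$.
\end{thm}

Theorem~1 of \cite{BBL} consists of the convergence and the bound \eqref{eq:old}, for $0<\alpha\leq1/\rho(\Gamma)$.

\begin{proof}
The matrix $A:=I-\alpha\Gamma$ is symmetric with eigenvalues in $(-1,1)$, so $\|A\|=r<1$. Under Hypothesis~\ref{hyp}, the rule \eqref{eq:law} reads
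\[
x_{i+1}-x^*=A(y_i-x^*).
\]
Let $s_k:=\sum_{i=1}^k(y_i-x^*)$, with $s_0=0$. Then, for $k\geq1$,
\begin{equation}\label{eq:key}
s_k=e_k+\sum_{i=1}^k(x_i-x^*)=e_k+(x_1-x^*)+As_{k-1}.
\end{equation}
By \eqref{eq:err}, $\|s_k\|\leq r\|s_{k-1}\|+\|x_1-x^*\|+\|c\|$, and hence
\[
\|s_k\|\leq(1+r+\cdots+r^{k-1})\bigl(\|x_1-x^*\|+\|c\|\bigr).
\]
Dividing by $k$ gives \eqref{eq:new} and the convergence.

For \eqref{eq:old}, note that $\Gamma x^*=-\gamma$ implies $A^2x^*=x^*+2\alpha\gamma-\alpha^2\Gamma\gamma$. Therefore
\[
\|x_1-x^*\|=\|\psi-A^2x^*\|\leq\|\psi\|+r^2\|\Gamma^{-1}\|\|\gamma\|.\qedhere
\]
\end{proof}

\subsection{Example: Equality and the Limiting Step Size}\label{sec:example}
Take $\mathcal U=\reals^{2n}$, $\Gamma=I$ and $\gamma=0$, so that $x^*=0$ and $\psi=x_1$. Given $c\neq0$, let $v\in\reals^{2n}$ have the blocks $(c_j,0)$. Then $\|v\|=\|c\|$.

First let $0<\alpha\leq1$, so that $A=rI$, and let $x_1=tv$ with $t\geq0$. Suppose that the agents err only once: $y_1=x_1+v$, and $y_k=x_k$ for $k\geq2$. Then, for all $k\geq1$,
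\[
e_k=v,\qquad s_k=\frac{1-r^k}{1-r}(1+t)v .
\]
Both \eqref{eq:new} and \eqref{eq:old} are therefore equalities at every time step.

Next let $\alpha=2=2/\rho(\Gamma)$ and $x_1=0$. Let the agents choose $y_k$ so that $e_k=(-1)^kv$ for $k\geq1$. The identity \eqref{eq:key} holds for any step size, and with $A=-I$ it gives $s_k=(-1)^kkv$. The average $\bar y_k=(-1)^kv$ does not converge. Thus the endpoint $\alpha=2/\rho(\Gamma)$ cannot be included in Theorem~\ref{thm:main}.

\section{Comparison with Earlier Arguments}\label{sec:compare}
This section identifies the steps that \eqref{eq:key} makes unnecessary. None of it is used in the proof above.

\subsection{Solving for the Trajectory}
The only earlier proof of the theorem that we know of is the one in \cite{BBL}. It verifies a closed formula for $y_k$ by induction, sums a matrix geometric series, and averages the result. This leaves two transient terms and a double sum of instantaneous errors, which are estimated separately. The accumulated error appears only at the end, when the double sum is regrouped as $\sum_{i=0}^{k-1}A^ie_{k-i}$.

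Our proof exploits the same cancellation of errors, but $e_k$ is present from the start. The closed formula, the matrix series, the splitting into three terms and the double sum all disappear.

\subsection{Telescoping the Gradient Steps}
The usual short route to an averaged bound is to add up the gradient steps, as in \cite[Section~5.1.1]{Mou} and \cite[Proposition~2]{AJT}. In our setting it gives
\begin{equation}\label{eq:tele}
\alpha\Gamma s_k=e_k+(x_1-x_{k+1}),
\end{equation}
and consequently
\[
\|s_k\|\leq\|(\alpha\Gamma)^{-1}\|\bigl(\|c\|+\|x_1-x_{k+1}\|\bigr).
\]
A second argument is then required to bound $x_{k+1}$. Moreover, even the exact value of $x_{k+1}$ does not make this inequality yield \eqref{eq:old}. In the first case of Section~\ref{sec:example}, with $t=0$ and $r>0$, we have $x_{k+1}=r^kv$. The inequality then has the factor $1+r^k$ where the theorem requires $1-r^k$.

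Substituting $x_{k+1}=x^*+A(s_k-s_{k-1})$ into \eqref{eq:tele} gives \eqref{eq:key}. Taking norms in that form avoids both the second argument and the loss.

\subsection{The Second-Order Recursion}
In our notation, the recursion for averaged gradient descent in \cite[Sections~2 and~4.1]{FB} is
\[
s_{k+1}=s_k+A(s_k-s_{k-1})+(y_{k+1}-x_{k+1}).
\]
It belongs to a larger family, which is analyzed there one eigenspace at a time, with no noise or with uncorrelated zero-mean noise. It has a characteristic root equal to one, so it is not a strict contraction, and its input is the instantaneous error. Summing it once removes that root and turns the input into the accumulated error, which is the quantity assumed to be bounded.

\section{Conclusion}\label{sec:conc}
Under Hypothesis~\ref{hyp} and for $0<\alpha<2/\rho(\Gamma)$, the accumulated deviation from the optimum is the state of a contracting linear system. Its input is the initial offset plus the accumulated error. When that error is bounded, this single fact gives the convergence theorem of \cite{BBL} together with its rate. The argument relies on the control law being affine, and we make no claim about active projections or non-quadratic objectives.

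\end{document}
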